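# Order, Signs and Scale of the Interactions Inferred from Optimal Paths in Noisy Integrate-and-Fire Neurons with Poisson Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fixed Threshold procedure of Monasson and Cocco infers the couplings onto an integrate-and-fire neuron from the most likely path of its potential, an approximation derived for vanishing noise. We ask which features of its output are exact when the noise is not small. We consider infinitely long recordings, and inputs that receive no feedback from the neuron.

For independent Poisson inputs, we prove that the procedure never inverts the order of two couplings, and returns exactly zero for an absent one. This holds at any noise level and for any neuron whose next spike is never delayed by increasing an input, provided the fit is well posed. For the leaky integrate-and-fire neuron with white noise and couplings below the threshold, every sign is recovered too.

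We then take this neuron to the diffusion limit, with input rates of order $n$, couplings of order $n^{-1/2}$, fixed positive noise and known leak. The inferred couplings are asymptotically the true ones times a common factor, which vanishes as $1/\log n$. We identify its constant, in closed form for the perfect integrator.

## 1 Introduction

Multi-electrode arrays record the spikes of many neurons, but not the synapses between them. Couplings have to be inferred, either from cross-correlograms (Perkel, Gerstein and Moore, 1967) or by fitting a model of spike generation. A fitted model is never exact, and its likelihood is often approximated as well. It is therefore useful to know which conclusions survive these errors.

For the stochastic Leaky Integrate-and-Fire (LIF) model, the likelihood is a product of first-passage densities. These can be computed numerically (Paninski, Pillow and Simoncelli, 2004; Ladenbauer et al, 2019). A faster approach keeps only the most likely path of the potential (Paninski, 2006; Cocco, Leibler and Monasson, 2009; Koyama and Paninski, 2010). The Fixed Threshold procedure of Monasson and Cocco (2011) finds this path exactly, by locating its contacts with the threshold.

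The derivation assumes vanishing noise. Yet Monasson and Cocco saw a pattern in simulations at finite noise. Absent couplings came out close to zero, the others kept roughly their order, and the main error was an overall reduction in amplitude. They suggested that the residual error for uncoupled neurons might be exactly zero. To our knowledge, it has not been asked whether the order is protected by an exact property of the optimal path, or what sets the reduction.

In the present work we answer both questions for a neuron driven by Poisson inputs. The threshold constraint gives an exchange inequality between optimal paths, from which order and signs follow (Theorems 1 and 2). The same constraint adds a cost at every time scale preceding a spike, which reduces the amplitudes by a logarithmic factor in the diffusion limit (Theorem 3). The longer proofs are in the Appendices.

## 2 Materials and Methods

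### 2.1 Definition of the neuron models

We set the capacitance and the threshold to $1$, and the reset potential to $0$. A neuron is reset at time $0$ and next fires at time $T$, with $0<T<\infty$. It receives $K$ recorded spike trains, with counting processes $N_j$ and couplings $J_j$. The input times are $0<t_1<t_2<\dots$, with $t_l\to\infty$. Input $l$ comes from train $j(l)$, its *label*, and has amplitude $x_l=J_{j(l)}$.

In the LIF model,
$$dV=(I-gV)\,dt+\sum_j J_j\,dN_j+\sigma\,dB,\qquad T=\inf\{t:V(t)\ge1\},\tag{1}$$
where $B$ is a Brownian motion independent of the inputs, $\sigma>0$ and $g\ge0$. The effective current $\mu$ is $I$ plus the mean synaptic current. When $g=0$ we assume $\mu>0$.

Our first theorem needs much less. Let $\omega$ collect the noise, the unrecorded inputs and the initial state. We call the neuron *monotone* if $T$ is a measurable function of $\omega$ and the pairs $(t_l,x_l)$ such that:

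- **(M1)** if $T<t_l$ for one value of $x_l$, then $T$ is the same for all values of $x_l$;
- **(M2)** $T$ is a nonincreasing function of each $x_l$;
- **(M3)** deleting inputs of amplitude zero does not change $T$.

By the comparison principle, this class contains the leaky, quadratic and exponential integrate-and-fire models with additive noise, white or not. The inputs may be filtered by a common causal, nonnegative kernel.

### 2.2 Cost of the optimal path

A trial current $b_0$ and trial couplings $b_1,\dots,b_K$ form a vector $\theta$, and define the drive $D(t)=b_0t+\sum_jb_jN_j(t)$. A noise $\eta\in L^2[0,T]$ is *admissible* if the right-continuous solution of
$$dU=-gU\,dt+dD+\eta\,dt,\qquad U(0)=0,$$
satisfies $U\le1$ on $[0,T]$ and $U(T)=1$. The cost of the interval is
$$\ell(T,D)=\min_{\eta\ \rm admissible}\ \frac12\int_0^T\eta^2\,dt,\tag{2}$$
with $\min\emptyset=\infty$. The Fixed Threshold procedure minimizes over $\theta$ the sum of the costs of all recorded intervals.

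An input may trigger a spike at the instant it arrives. We count such an input in the interval that it ends, which is the limit of a vanishing latency.

Define
$$Y(t)=\int_0^te^{gr}\eta\,dr,\qquad H(t)=e^{gt}-\int_{(0,t]}e^{gr}dD,\qquad A(t)=\int_0^te^{2gr}dr .$$
Then admissibility reads
$$Y\le H\ \text{ on }[0,T],\qquad Y(T)=H(T),\tag{3}$$
and the cost is $\frac12\int e^{-2gt}\dot Y^2dt$. These constraints are linear in $(\eta,D)$. Hence $\ell$ is convex in the trial current and in the trial amplitudes of the individual inputs. By weak compactness in $L^2$, it is lower semicontinuous, and a finite minimum in (2) is attained.

### 2.3 The limit of long recordings

Let $\mathcal R(\theta)=\mathbb E\,\ell(T,D)$. We call the fit *well posed* if $\mathcal R$ is finite somewhere, and no nontrivial linear combination of the $K+1$ variables
$$\int_0^Te^{gr}dr,\qquad \int_{(0,T]}e^{gr}dN_j$$
vanishes almost surely.

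**Lemma 1.** *If the fit is well posed, $\mathcal R$ has a unique minimizer $\hat\theta=(\hat I,\hat J)$. If, moreover, the successive intervals with their inputs form a stationary ergodic sequence, the Fixed Threshold estimate converges almost surely to $\hat\theta$ as the number of intervals grows.*

The proof is in Appendix A.1. For model (1) with homogeneous Poisson inputs, the intervals are independent and identically distributed (i.i.d.). From now on, "inferred couplings" means $\hat J$.

### 2.4 An exchange inequality for optimal paths

The next lemma says that an extra charge is always better spent on an early spike than on a late one.

**Lemma 2.** *Let $0<t\le T\le T'$ and $D'=D+\delta\,\mathbf 1_{[t,\infty)}$ with $\delta>0$. Then*
$$\ell(T,D')+\ell(T',D)\ \le\ \ell(T,D)+\ell(T',D').\tag{4}$$

*Proof.* Assume the right-hand side is finite. Let $Y$ and $Y'$ be optimal for $(T,D)$ and $(T',D')$. The obstacles in (3) are $H$ and $H'=H-\Delta\mathbf 1_{[t,\infty)}$, with $\Delta=\delta e^{gt}$. Since $Y'(T)\le H'(T)$, we have $Y(T)-Y'(T)\ge\Delta$.

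Set $k=\min\{(Y-Y')_+,\Delta\}$ on $[0,T]$, and $k=\Delta$ on $[T,T']$. This function is absolutely continuous and $k(0)=0$. Where the functions are defined, we have:

- before $t$: $\ Y-k\le Y\le H'$ and $Y'+k\le\max(Y,Y')\le H$;
- from $t$ on: $\ Y-k\le\max(Y',Y-\Delta)\le H'$ and $Y'+k\le H'+\Delta=H$.

The terminal values are $H'(T)$ and $H(T')$. So $Y-k$ is admissible for $(T,D')$, and $Y'+k$ for $(T',D)$. Almost everywhere, $\dot k$ equals $0$ or $\dot Y-\dot Y'$. The two slopes are therefore either kept or exchanged, and the total cost is unchanged. ∎

The threshold constraint is essential here, since it is what gives $Y'(T)\le H'(T)$.

### 2.5 Expansion around the path without couplings

For a constant drive $D=mt$, put $P(t)=H(t)/A(t)$. Then $P(0^+)=\infty$ and $\dot P=e^{gt}(g-m-Pe^{gt})/A$. Thus $P$ decreases strictly until the time $t_c$ at which $Pe^{gt}=g-m$. If $m>g>0$ then $\cosh(gt_c)=m/(m-g)$; otherwise $t_c=\infty$. The noise
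$$\eta_0(t)=P(T\wedge t_c)\,e^{g(t\wedge t_c)}\tag{5}$$
is admissible by (3). After $t_c$, its potential $U_0$ stays at the threshold: this is a passive contact. We have
$$\lambda:=\dot\eta_0-g\eta_0=g(m-g)\mathbf 1_{t>t_c}\ge0,\qquad |\eta_0|\le C(1+1/T),\tag{6}$$
locally uniformly in $m$. Here and below, $C$ and $c$ are positive constants that may change from line to line.

Let $\eta$ be admissible for a drive $mt+X$, with potential $U$. Put $\xi=\eta-\eta_0$ and $v=U-U_0$. Then $dv+gv\,dt=dX+\xi\,dt$ and $v(0)=v(T)=0$. Integration by parts gives
$$\frac12\int\eta^2=\frac12\int\eta_0^2-\int\eta_0\,dX+\int\lambda\,(1-U)+\frac12\int\xi^2 .\tag{7}$$
The last two terms are nonnegative. Taking $X=0$ shows that $\eta_0$ is optimal for the constant drive.

## 3 Results

### 3.1 Order of the inferred interactions

**Theorem 1.** *Consider a monotone neuron and a well-posed fit, with any value $g\ge0$ in the cost.*

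1. *If the labels $j(l)$ are i.i.d., and independent of $\omega$ and the input times, then*
$$J_j\le J_k\quad\Longrightarrow\quad\hat J_j\le\hat J_k .$$
2. *If $J_j=0$, and $N_j$ is a stationary train of finite rate, independent of $\omega$ and the other trains, then $\hat J_j=0$.*
3. *If the trains are independent homogeneous Poisson processes, independent of $\omega$, there is a nondecreasing function $\varphi$ with $\varphi(0)=0$ such that $\hat J_j=\varphi(J_j)$ for all $j$.*

The proof is in Appendix A.2. It shows that when two trial couplings are in the wrong order, replacing both by their rate-weighted mean cannot increase the mean cost.

Neither the noise nor the couplings need be small. The firing rates may be very unequal, and the leak used in the fit may be wrong. The function $\varphi$ depends on all of these, but it is shared by all the synapses onto the neuron. Part 1 also covers Poisson trains whose rates are multiplied by a common random gain, even if that gain acts on the neuron directly. Part 2 confirms the suggestion of Monasson and Cocco that the residual error on the couplings between independent neurons is zero.

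### 3.2 Signs of the inferred interactions

Theorem 1 leaves open the possibility that a weak coupling is inferred as exactly zero. This does not happen in the LIF model.

**Theorem 2.** *Consider model (1) with independent homogeneous Poisson inputs and $J_j<1$ for all $j$. For any conductance used in the cost, equal to the true one or not, the fit is well posed and*
$$\operatorname{sign}\hat J_j=\operatorname{sign}J_j\qquad\text{for all }j .$$

The proof is in Appendix B. Excitatory, inhibitory and absent synapses are thus told apart at every $\sigma>0$.

### 3.3 Amplitudes of the inferred interactions

We now let the inputs become frequent and weak, and allow the trains to share spikes. Let $N$ be a compound Poisson process whose jumps lie in a finite subset of $\mathbb N^K$. Call $f$ and $\Gamma$ its mean and covariance per unit time, and assume $\Gamma$ is nonsingular. In (1), take
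$$\text{inputs } N(nt),\qquad J=\frac{w}{\sqrt n},\qquad I=\mu-\sqrt n\;w\cdot f,\tag{8}$$
with $w\ne0$, $\mu$, $g$ and $\sigma>0$ fixed. Simultaneous spikes form one input, whose amplitude is their sum. The cost uses the true $g$.

Write $\langle y,z\rangle=y^{\sf T}\Gamma z$ and $\|y\|^2=\langle y,y\rangle$. The recorded inputs contribute a variance $s^2=\|w\|^2$ per unit time, out of a total $\sigma_{\rm tot}^2=s^2+\sigma^2$. Define
$$\alpha=\pi-\arctan\frac\sigma s,\qquad \chi(\alpha)=\frac{\sin^2\alpha}{6}\Big(\frac{\pi^2}{\alpha^2}-1\Big).\tag{9}$$

A second constant involves only the limiting neuron $dV=(\mu-gV)dt+\sigma_{\rm tot}dB$, whose expectations we denote by $\mathbb E_\infty$. Let $m_0$ be the unique minimizer of $\mathcal R_\infty(m)=\mathbb E_\infty\ell(T,mt)$. With $\eta_0$ and $\lambda$ evaluated at $m_0$, put
$$\gamma=\frac1{\sigma_{\rm tot}^2}\,\mathbb E_\infty\int_0^T\big[\eta_0^2+\lambda\,(1-V)\big]dt\ >0 .\tag{10}$$

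**Theorem 3.** *In the setting (8), the fit is well posed for large $n$, and*
$$\sqrt n\,(\log n)\,\hat J\ \longrightarrow\ \frac{\gamma}{\chi(\alpha)}\,w\qquad(n\to\infty).\tag{11}$$
*For the perfect integrator, $g=0$, one has $\gamma=1$. For every nonzero coupling it then follows that*
$$\frac{\hat J_j}{J_j}\ \sim\ \frac{6\,\alpha^2}{(\pi^2-\alpha^2)\,\sin^2\alpha\ \log n}.\tag{12}$$

The proof occupies Appendices C to E. All ratios of couplings become exact, even for trains that share spikes. The common factor tends to zero at every fixed positive noise level.

One may read $n$ as a number of neurons. Suppose each train pools $n$ independent Poisson neurons with equal couplings. Theorem 1 shows that fitting these neurons separately gives the same answer as fitting the pooled trains.

The logarithm arises just before the spike. The true potential stays below threshold there with the help of the Brownian noise. The trial potential must do so with a square-integrable noise, and it pays the same amount for each doubling of the lag to the spike, down to lags of order $1/n$. The coefficient $\chi(\alpha)$ comes from a planar Brownian motion confined to a wedge of angle $\alpha$.

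This coefficient tends to $1/2$ when the recorded inputs carry a small share of the variance. It equals $7/108$ at $\sigma=s$, and behaves as $(\sigma/s)^3/3\pi$ for small $\sigma/s$. The right-hand side of (12) is below $1$ only when $\log n>1/\chi$. At weak noise, the asymptotic regime therefore lies far beyond realistic sizes.

## 4 Discussion

### 4.1 Comparison with previous studies

The closest general results concern regression with a wrong link function. With Gaussian regressors, or under a linearity condition on their conditional means, a convex fit recovers the coefficients up to a scalar (Brillinger, 1982; Li and Duan, 1989). Paninski (2004) applied this idea to neural encoding models. Poisson trains of finite rate do not satisfy that condition in general, and Theorem 1 uses monotonicity in its place.

Our treatment of the linear term in Theorem 3 is the Gaussian regression argument of those works. The theorem does not follow from them: its factor is set by a part of the cost that diverges in the Gaussian limit.

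Ladenbauer et al (2019) fit integrate-and-fire circuits at finite noise, and validated their methods on simulations and recordings. Recent methods recover synaptic signs in a model with stochastic firing intensities (De Santis, 2026), or effective couplings from high-frequency correlations in large networks (Wakhloo and Mizera, 2026). They study other estimators.

Several of our tools are classical. Deducing order from an inequality such as (4) is the method of Topkis (1978), and pooling misordered values comes from isotonic regression (Barlow et al, 1972). The logarithmic growth of the squared slope of a concave majorant is known for empirical distribution functions (Groeneboom and Pyke, 1983). Here the path is stopped when a correlated process reaches a threshold, and this produces the dependence on $\alpha$. Franceschi and Raschel (2017) obtained a transform of the same form as (22) for reflected Brownian motion in a quadrant.

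### 4.2 How to restore the amplitudes

For the perfect integrator, one extra least-squares step removes the factor (12), with no knowledge of $\sigma$.

**Proposition 4.** *In the setting of Theorem 3 with $g=0$, minimize $\mathbb E[(1-D(T))^2/T]$ over drives with a free current and couplings $\kappa\hat J$. The optimal $\kappa_n$ is positive for large $n$, and $\sqrt n\,\kappa_n\hat J\to w$.*

The proof is in Appendix D.4. Since $\kappa_n>0$, this step preserves the order and the signs of $\hat J$.

### 4.3 Towards recurrent networks and finite recordings

Theorem 1 excludes inversions, but we have not excluded ties between distinct couplings of the same sign. All the theorems concern infinitely long recordings, and Theorem 3 gives no rate of convergence.

The coupled simulations of Monasson and Cocco used recurrent networks, whose spike trains are not Poisson, and our theorems do not cover them. Fitted models can produce spurious connections in strongly recurrent circuits (Das and Fiete, 2020). Lemma 2 holds for arbitrary spike trains, so it is the averaging over labels that would need to be replaced.

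## Appendix A. Long recordings and the order of the couplings

### A.1 Proof of Lemma 1

The function $\mathcal R$ is convex, and lower semicontinuous by Fatou's lemma. The Cauchy–Schwarz inequality gives $\ell\ge H(T)^2/2A(T)$. By well-posedness, $\mathcal R$ tends to infinity along every ray. It therefore has compact level sets and a minimizer.

Take two minimizers, with optimal noises $\eta$ and $\eta'$. The noise $(\eta+\eta')/2$ is admissible for their midpoint, and its cost is the mean of the two costs minus $\frac18\int(\eta-\eta')^2$. Hence $\eta=\eta'$ almost surely. The two values of $H(T)$ then agree, and well-posedness forces the minimizers to coincide.

Convergence follows by the argument of Wald (1949). Fix a sphere centred at $\hat\theta$. By monotone convergence, each of its points has a neighbourhood on which $\mathbb E\inf\ell>\mathcal R(\hat\theta)$. Cover the sphere by finitely many of these and apply the ergodic theorem. The empirical cost is eventually larger on the whole sphere than at its centre. By convexity, its minimizers lie inside. ∎

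### A.2 Proof of Theorem 1

*Part 1.* Suppose $J_j\le J_k$, and let $\theta$ have $b_j>b_k$. Let $p$ be the probability of label $j$, given that the label lies in $\{j,k\}$. Let $\bar\theta$ be $\theta$ with both couplings replaced by $pb_j+(1-p)b_k$. By uniqueness of the minimizer, it suffices to prove $\mathcal R(\bar\theta)\le\mathcal R(\theta)$.

To each input labelled $j$ or $k$, attach an independent second label, equal to $j$ with probability $p$ and to $k$ otherwise. Let $\ell_l$ be the cost when those among the first $l$ inputs take their *trial* amplitudes from their second labels. The true amplitudes, and hence $T$, are unchanged.

We claim that $\mathbb E\ell_l\le\mathbb E\ell_{l-1}$. The two costs agree unless $j(l)\in\{j,k\}$. Condition on this event, and on everything except the two labels of input $l$. By (M2), the two possible firing times satisfy $T_k\le T_j$. If $T_k<t_l$, then by (M1) the cost depends on neither label.

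Otherwise, let $F_{ab}$ be the cost with firing time $T_a$ and with the trial amplitude of label $b$ at $t_l$. Lemma 2 gives $F_{kj}+F_{jk}\le F_{kk}+F_{jj}$. Therefore, in $[0,\infty]$,
$$p^2F_{jj}+(1-p)^2F_{kk}+p(1-p)(F_{jk}+F_{kj})\le pF_{jj}+(1-p)F_{kk}.$$
The two sides are the conditional means of $\ell_l$ and $\ell_{l-1}$, which proves the claim.

Only finitely many inputs precede $T$, so $\ell_l$ is eventually equal to a limit $\ell_\infty$. Fatou's lemma gives $\mathbb E\ell_\infty\le\mathcal R(\theta)$. Jensen's inequality over the second labels gives $\mathbb E\ell_\infty\ge\mathcal R(\bar\theta)$.

*Part 2.* By (M3), $N_j$ is independent of $T$ and the other trains. Average the optimal noise for $\hat\theta$ over $N_j$, at fixed values of these. By (3), the average is admissible for the drive in which $\hat J_jN_j(t)$ is replaced by $\hat J_jf_jt$, where $f_j$ is the rate. Its cost is at most the averaged cost. Setting the coupling to zero and adding $\hat J_jf_j$ to the current thus gives a minimizer. By uniqueness, $\hat J_j=0$.

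*Part 3.* Add a fictitious independent Poisson train with true coupling zero. The enlarged fit is well posed. By Part 2 its minimizer is $(\hat\theta,0)$. The labels of superposed Poisson processes are i.i.d. and independent of the times, so Part 1 applies to all $K+1$ trains. ∎

## Appendix B. Signs of the couplings

### B.1 Where the mean cost is finite

In model (1), $T$ has moments of all orders. For $g=0$, this follows from $\mathbb P(T>t)\le\mathbb P(V(t)<1)$ for the process without reset. For $g>0$, the mean of $|V|$ after one time unit is at most $e^{-g}|V(0)|+C$. Returns to a fixed bounded interval therefore have exponential tails. From that interval, the Brownian term causes a spike within one time unit with probability bounded below.

The number $N_T$ of inputs in $(0,T]$ then has moments of all orders too.

Let $u_i$ be the lag between the $i$-th last input and $T$, with $u_i=\infty$ if there is no such input. Each of $T$, $t_2$ and $u_3$ is smaller than $u$ with probability $O(u^2)$. For $T$, the reason is that one input alone cannot reach the threshold, since $J_j<1$. For $u_3$, apply the strong Markov property at each $t_l\le T$ and sum over $l$. By Hölder's inequality,
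$$\Pi=(1+N_T+T)^3\,(1+1/T+1/t_2+1/u_3)$$
is integrable.

Let $q_i$ be the sum of the trial amplitudes of the last $i$ inputs. Define
$$\Xi=\frac{(b_{j(1)}-1)_+^2}{t_1}+\frac{(q_1)_-^2}{u_1}+\frac{(q_2)_-^2}{u_2},$$
with $0/0=0$, omitting terms whose inputs are absent from $(0,T]$. We claim that
$$\mathcal R(\theta)<\infty\iff\mathbb E\,\Xi<\infty.\tag{13}$$

For an admissible path, $U((T-u_i)^-)\le1=U(T)$. With the Cauchy–Schwarz inequality, this gives $(q_i)_-\le\sqrt{2\ell u_i}+Cu_i$ for $i=1,2$. Likewise, $U(t_1)\le1$ gives $(b_{j(1)}-1)_+\le\sqrt{2\ell t_1}+Ct_1$. So $\Xi\le C(\ell+T)$.

For the converse we use two identities, valid for a continuous concave function $F$ on $[0,T]$:
$$\begin{aligned}\tfrac12\int\dot F_+^2&=\int_0^\infty\max_t\,[F(t)-F(0)-at]\,da,\\ \tfrac12\int\dot F_-^2&=\int_0^\infty\max_t\,[F(t)-F(T)-a(T-t)]\,da.\end{aligned}\tag{14}$$
They hold because the two maxima equal $\int(\dot F-a)_+$ and $\int(-\dot F-a)_+$.

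Let $X=D-b_0t$, and let $F$ be the least concave function with $F(0)=0$ and $F\ge X-1$. If $\Xi<\infty$, then $X$ has no downward jump at $T$. So $F$ is continuous and piecewise linear, with $F(T)=X(T)-1$. The potential $U=X-F$ is admissible, with $\eta=-\dot F+gU-b_0$ and $|U|\le C(1+N_T)$.

Bounding each maximum in (14) by a sum over the vertices of $F$ gives
$$\int\dot F^2\le\sum_{t\ \rm vertex}\Big[\frac{F(t)_+^2}{t}+\frac{(F(t)-F(T))_+^2}{T-t}\Big].$$
The interior vertices are input times, at which $F=\max\{X(t^-),X(t)\}-1$. The sum is thus at most $C(\Xi+\Pi)$. Hence $\ell\le C(\Xi+\Pi)$, which proves (13).

In particular $\mathcal R(0)<\infty$. With positive probability an interval contains no input, and with positive probability it contains a single input from any given train. The fit is therefore well posed.

### B.2 Proof of Theorem 2

By Theorem 1, it remains to exclude $J_k\ne0=\hat J_k$. Assume this occurs, and let $D$ and $\eta$ be the drive and the optimal noise at $\hat\theta$. Adding $\varepsilon$ to the current can be compensated by subtracting $\varepsilon$ from the noise. Optimality of $\hat\theta$ then gives
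$$\mathbb E\int_0^T\eta\,dt=0.\tag{15}$$

For $0<t\le T$, let $d^\pm(t,T)$ be the right and left derivatives at $x=0$ of $\ell(T,D+x\mathbf 1_{[t,\infty)})$. By Lemma 2, they are nondecreasing in $T$ wherever $\ell(T,D)$ is finite.

A charge $x>0$ can be compensated in (3) by subtracting from $Y$ a linear ramp of height $xe^{gt}$ on $[t-h,t]$. A charge $x<0$ can be compensated by such a ramp on $[t,t+h]$. Letting $x\to0$ and then $h\to0$ gives $d^+\le-\eta(t)\le d^-$ at the Lebesgue points of $\eta$. By convexity, $d^\pm(t,T)=-\eta(t)$ for almost every $t$. The bound $d^+\le-\eta(t)$ also holds at $t=T$ if $\eta$ is continuous there.

Let $T^t$ be the firing time after a spike of train $k$ is added at time $t$. This addition does not change $D$, since $\hat J_k=0$. It does not change the event $\{t\le T\}$ either. We use Mecke's formula (Last and Penrose, 2017): for a Poisson train of rate $f_k$,
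$$\mathbb E\sum_{t\in N_k}h(t,N_k)=f_k\int\mathbb E\,h(t,N_k+\delta_t)\,dt.$$

*Case $J_k>0$.* Raising $b_k$ from $0$ to $1$ does not increase $\Xi$, so $\mathcal R$ stays finite. By monotone convergence, the right derivative $\partial_k^+$ commutes with the expectation. Directional derivatives of a convex function are subadditive, and $T^t\le T$. Hence
$$\begin{aligned}0\le\partial_k^+\mathcal R&\le\mathbb E\sum_{t\in N_k,\ t\le T}d^+(t,T)=f_k\,\mathbb E\int_0^Td^+(t,T^t)\,dt\\&\le f_k\,\mathbb E\int_0^Td^+(t,T)\,dt=0,\end{aligned}\tag{16}$$
where the last equality is (15). The same comparison shows that the positive parts of the integrands are integrable.

With positive probability, no input precedes $T$ and $T<t_c$, where $t_c$ is computed for the current $\hat I$. On this event $T^t<T$ for every $t<T$, and (5) gives
$$d^+(t,T^t)\le-P(T^t)e^{gt}<-P(T)e^{gt}=d^+(t,T).$$
The last inequality in (16) is then strict, a contradiction.

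*Case $J_k<0$.* Lower $b_k$ to $-\varepsilon$, with $\varepsilon$ smaller than every positive $\hat J_j$. A term $(q_i)_-^2/u_i$ of $\Xi$ can increase only if the last $i$ inputs include one from train $k$, and none with $\hat J_j>0$. By the first case, none of them is then excitatory.

After that input from train $k$, the current and the noise alone must raise the potential from below $1+J_k$ to $1$. By the strong Markov property, this happens with $u_i<u$ with probability at most $Ce^{-c/u}\,\mathbb EN_T$. So $\mathcal R$ stays finite, by (13).

Now $T^t\ge T$, and (16) holds for $\partial_k^-$ and $d^-$ with all inequalities reversed. Strictness comes from the event that $T<T^t<t_c$ and no other input precedes $T^t$. This event has positive measure for $dt\otimes\mathbb P$, and we again have a contradiction. ∎

## Appendix C. The input just before a spike

We work in the setting (8), with $n$ large. Constants do not depend on $n$. Put
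$$M(t)=\frac{N(nt)-nft}{\sqrt n},\qquad Z=w\cdot M+\sigma B,$$
so that $dV=(\mu-gV)dt+dZ$. For $a>0$, define
$$\Psi_y(a)=\sup_{0\le t\le T}\big[y\cdot(M(t)-M(T))-a(T-t)\big].$$

For $y\ne0$, define $\alpha_y\in(0,\pi)$ by $\cos\alpha_y=-\langle y,w\rangle/(\|y\|\sigma_{\rm tot})$. Note that $\alpha_w=\alpha$. Let $R$ be a three-dimensional Bessel process and $W$ an independent Brownian motion, both started at $0$, and set
$$\Lambda_\alpha=\sup_{u\ge0}\,[R(u)\cos\alpha-W(u)\sin\alpha-u].$$
Appendix E shows that $\mathbb E\Lambda_\alpha=\chi(\alpha)$ for all $\alpha\in(0,\pi)$.

**Lemma 3.** *(a) For bounded $y$ and $1\le a\le\sqrt n$, the variables $a\Psi_y(a)$ are bounded in $L^2$. If $y_n\to y\neq0$, $a\to\infty$ and $a/\sqrt n\to0$, then $a\Psi_{y_n}(a)$ converges in law to $\|y\|^2\Lambda_{\alpha_y}$.*

*(b) $\displaystyle\int_0^\infty\mathbb E\Psi_w(a)\,da\sim\tfrac12s^2\chi(\alpha)\log n$.*

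### C.1 Moment bounds

The moment bounds on $T$ in Appendix B.1 are uniform in $n$. The inequalities of Doob and Rosenthal give $\mathbb E\sup_{t\le u}|M(t)|^p\le C_pu^{p/2}$ for $u\ge1/n$. Hence $M^*=\sup_{t\le T}|M(t)|$ has bounded moments of all orders.

By the exponential martingale inequality, the probability that a coordinate of $(M,B)$ leaves $[-c,c]$ before time $u$ is at most
$$2\exp\big(-c\zeta+Cu\zeta^2e^{C\zeta/\sqrt n}\big)$$
for every $\zeta>0$. With $\zeta=(p/c)\log(1/u)$, this is $O(u^p)$ once $n\ge n(p)$. So $1/T$ has bounded moments of any fixed order for large $n$. The same holds for the inverse of the exit time of $w\cdot M$ from $[-1,1]$.

### C.2 The last window

Fix $u\in[1/n,1]$. Let $\Phi\ge0$ be a functional of the increments of $(M,B)$ on a window of length $2u$, and let $\Phi_k$ be its value on $[ku,(k+2)u]$. Let $k_*$ be the least $k\ge0$ with $T\le(k+2)u$. This window contains $[(T-u)_+,T]$. We claim that
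$$\mathbb E\,\Phi_{k_*}\le C\,\|\Phi_0\|_{L^{5/4}}.\tag{17}$$

Let $\mathcal N(x)$ be the expected number of $k$ with $ku<T$ and $V(ku)\ge1-x$. For $x\le1$, put $h=\max(x^2,u)$. From any potential above $1-x$, the neuron fires within time $h$ with probability at least $c$. Indeed, the contribution of $w\cdot M$ exceeds $-2s\sqrt h$ with probability at least $3/4$. Independently, that of $B$ exceeds $C\sqrt h$ with probability bounded below.

The number of visits separated by at least $h$ is thus dominated by a geometric variable, and
$$\mathcal N(x)\le C(1+x^2/u).$$
For $x>1$, this bound follows from $\mathbb ET\le C$.

Let $O_k$ be the oscillation of $(M,B)$ on window $k$. If $k=k_*$, then $ku<T$ and $1-V(ku)\le C(u+O_k)$. Since the increments are independent of the past,
$$\mathbb E\,\Phi_{k_*}\le\mathbb E\big[\Phi_0\,\mathcal N(C(u+O_0))\big]\le C\,\mathbb E\big[\Phi_0(1+O_0^2/u)\big].$$
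Hölder's inequality gives (17).

In particular, the oscillation $\Omega(u)$ of $M$ on $[(T-u)_+,T]$ satisfies $\mathbb E\,\Omega(u)^p\le C_pu^{p/2}$ for all $u\ge1/n$. For $u>1$, this follows from the bound on $M^*$.

### C.3 Proof of Lemma 3(a)

The lags $T-t\in[u,2u]$ contribute to $\Psi_y(a)$ at most
$$(C\,\Omega(2u)-au)_+\le C\,\Omega(2u)^4/(au)^3 .$$
Summing over dyadic values of $u$ gives, for $u_0\ge1/n$,
$$\Big\|\sup_{T-t\ge u_0}\big[y\cdot(M(t)-M(T))-a(T-t)\big]_+\Big\|_{L^2}\le\frac{C}{a^3u_0}.\tag{18}$$
Take $u_0=a^{-2}$, and bound the shorter lags by $C\,\Omega(a^{-2})$. This proves the $L^2$ bound.

For the convergence, fix $x>0$ and let $\tau$ be the first time at which $V\ge1-x/a$. The overshoot is $O(n^{-1/2})=o(1/a)$. After $\tau$, magnify time by $a^2$ and space by $a$. The increments of $M$ are then those of the same model with $n/a^2\to\infty$ in place of $n$, and the drift of $V$ vanishes in the limit.

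By the strong Markov property and Donsker's theorem, $a(1-V)$ converges to a Brownian motion of variance $\sigma_{\rm tot}^2$ started at $x$. The convergence is joint with its hitting time of zero and with the rescaled $M$.

We now use the theorem of Williams (1974): a Brownian motion started above $0$, and reversed from its first hit of $0$, is a three-dimensional Bessel process run until its last visit to the starting level. The part of $y\cdot M$ uncorrelated with $Z$ is, in the limit, an independent Brownian motion, and remains one under this reversal. So $y\cdot(M(T)-M(T-u))$ becomes
$$\|y\|\,\big(-R(u)\cos\alpha_y+W(u)\sin\alpha_y\big).$$

Thus $a\Psi_{y_n}(a)$, restricted to $t\ge\tau$, converges to the corresponding supremum up to the last-visit time. As $x\to\infty$, that time tends to infinity, and by Brownian scaling the supremum tends in law to $\|y\|^2\Lambda_{\alpha_y}$. On the event $a^2(T-\tau)\ge h$, the omitted part has $L^2$ norm at most $C/h$, by (18). Letting $n$, then $x$, then $h$ tend to infinity completes the proof. ∎

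### C.4 Proof of Lemma 3(b)

On $1\le a\le\sqrt n$, substitute $a=n^x$. Part (a) and dominated convergence give
$$\frac1{\log n}\int_1^{\sqrt n}\mathbb E\Psi_w(a)\,da=\int_0^{1/2}\mathbb E\big[n^x\Psi_w(n^x)\big]dx\longrightarrow\tfrac12s^2\chi(\alpha).$$

We show that the other values of $a$ contribute $O(1)$. For $a\le1$, use $\Psi_w\le CM^*$. Put $a_0=1+2|w\cdot f|$. On $[\sqrt n,a_0\sqrt n]$, use $\mathbb E\Psi_w(a)\le\mathbb E\Psi_w(\sqrt n)\le C/\sqrt n$. For $a\ge a_0\sqrt n$, the lags above $1/n$ contribute at most $Cn/a^3$ by (18), and this has a bounded integral.

The lags below $1/n$ remain. For $a\ge a_0\sqrt n$, the drift of $w\cdot M$ is at most $a/2$ in absolute value. The integral over $a$ of their contribution is therefore at most
$$\sum_{l:\ 0\le T-t_l\le1/n}\frac{(S_l)_-^2}{T-t_l},\tag{19}$$
where $S_l$ is the sum of the true amplitudes in $[t_l,T]$.

Suppose $S_l$ has at most two terms and is negative. There are finitely many amplitudes, so $S_l\le-c/\sqrt n$. The inequality $V(t_l^-)\le1\le V(T)$ gives
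$$|S_l|\le C\sqrt n\,(T-t_l)+C\sup_{t_l\le t\le T}|B(t)-B(t_l)|.$$
Hence $T-t_l\ge\zeta_l$, where $\zeta_l$ is the smaller of $c'/n$ and the time $B$ takes to move by $c'/\sqrt n$ after $t_l$, for a small constant $c'$.

In a window of length $2/n$, let $r$ be the number of inputs, and $d$ the shortest span of three consecutive ones ($d=\infty$ if $r<3$). Define the $\zeta_l$ with $B$ frozen at the end of the window. Then (19) is at most $\Phi_{k_*}$, for $u=1/n$ and
$$\Phi=\frac{Cr^3}{nd}+C\sum_l\frac1{n\zeta_l}.$$
By scaling, the law of $\Phi_0$ does not depend on $n$. The variables $r$ and $1/(n\zeta_l)$ have moments of all orders, and $\mathbb P(nd<x)\le Cx^2$. So $\Phi_0\in L^{5/4}$, and (17) bounds the mean of (19). ∎

## Appendix D. The mean cost in the diffusion limit

Put $L=\log n$. Write the trial drive as $mt+y\cdot M/L$, so that the trial couplings are $y/(L\sqrt n)$. Call its mean cost $\mathcal R_n(m,y)$. Define
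$$Q(y)=-\gamma\langle y,w\rangle+\tfrac12\chi(\alpha_y)\|y\|^2,\qquad Q(0)=0 .$$
We prove that, whenever $m_n\to m_0$, $y_n\to y$ and $\kappa>0$,
$$\liminf L\,[\mathcal R_n(m_n,y_n)-\mathcal R_n(m_n,0)]\ge Q(y),\tag{20}$$
$$\limsup L\,[\mathcal R_n(m_n,\kappa w)-\mathcal R_n(m_n,0)]\le Q(\kappa w).\tag{21}$$

### D.1 The linear term

The process $(M,B)$ converges in law to a Brownian motion. The convergence is joint with $T$, because the limiting potential crosses the threshold as soon as it reaches it. The bounds (6) and those of Appendix C.1 give uniform integrability. Hence $\mathcal R_n(m,0)\to\mathcal R_\infty(m)$ locally uniformly in $m$. So does the mean of
$$\int\eta_0\,dM=\eta_0(T)M(T)-\int M\dot\eta_0\,dt$$
converge to its Brownian value.

In the limit, $y\cdot M$ equals $\langle y,w\rangle Z/\sigma_{\rm tot}^2$ plus a Brownian motion independent of $Z$. The latter contributes nothing to the mean, since $T$ and $\eta_0$ depend on $Z$ only. Integrating by parts as for (7), with $v=V-U_0$, gives
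$$\int\eta_0\,dZ=\int\eta_0^2+\int\lambda(1-V)+(m_0-\mu)\int\eta_0 .$$
The last integral has mean zero, by the argument for (15). Thus
$$\mathbb E\int\eta_0\,d(y_n\cdot M)\to\gamma\langle y,w\rangle .$$

If $g=0$, then $T$ is inverse Gaussian, with $\mathbb E_\infty T=1/\mu$ and $\mathbb E_\infty(1/T)=\mu+\sigma_{\rm tot}^2$. So $m_0=\mu$ and $\gamma=\sigma_{\rm tot}^{-2}\,\mathbb E_\infty[(1-\mu T)^2/T]=1$.

### D.2 Lower and upper bounds

*Proof of (20).* Use (7) with $X=y_n\cdot M/L$. The inequality $U(t)\le1=U(T)$ gives
$$\int_{(t,T]}e^{-g(T-r)}\big[(m_n+\eta_0+\xi)\,dr+dX\big]\ge0 .$$
Integration by parts shows that removing the exponential weight from $dX$ changes this by at most $2g(T-t)\sup|X|$. Hence, for every $a>0$,
$$\int_0^T(\xi-a)_+dt\ge L^{-1}\,\Psi_{y_n}\big(L(a+a_*)\big),\qquad a_*=C(1+1/T+M^*).$$
Integrating over $a$ and changing variables,
$$L\,\mathbb E\,\tfrac12\int\xi^2\ge\int_0^{1/2}\mathbb E\big[n^x\Psi_{y_n}(n^x)\,\mathbf 1_{n^x\ge La_*}\big]dx .$$
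For each $x>0$, the indicator tends to $1$ in probability. By Lemma 3(a) and Fatou's lemma, the lower limit is at least $\frac12\chi(\alpha_y)\|y\|^2$; for $y=0$ there is nothing to prove. The term containing $\lambda$ in (7) is nonnegative, and (20) follows.

*Proof of (21).* Now let $X=w\cdot M$, $X^*=\sup_{t\le T}|X|$ and $\varepsilon=\kappa/L$. We construct an admissible path for the drive $m_nt+\varepsilon X$.

Let $G$ be the least nonincreasing concave majorant of $X$ on $[0,T]$. Almost surely $X$ has no downward jump at $T$, so $G$ is continuous and $G(T)=X(T)$. By (14),
$$\tfrac12\int\dot G^2=\int_0^\infty\Psi_w(a)\,da .$$

Fix $h>0$, and let $G_h(t)=\sup_{0\le r\le T}[X(r)-h|t-r|]$. By (6), $U_0\le\frac12$ up to time $c\min(1,T)$, for some $c<1$. Let $r_0$ be the smallest of this time, $1/h$, and the exit time of $X$ from $[-1,1]$. Define
$$F=\min(G,G_h)\,\min(1,t/r_0),\qquad U=U_0+\varepsilon(X-F).$$
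Then $U(0)=0$ and $U(T)=1$. For $t\ge r_0$ we have $F\ge X$, so $U\le1$. For $t<r_0$ we have $X-F\le1$, so $U\le\frac12+\varepsilon$. The path is therefore admissible for large $n$.

Its noise has $\xi=\varepsilon[-\dot F+g(X-F)]$. In the norm of $L^2[0,T]$,
$$\|\xi\|_2\le\varepsilon\big(\|\dot G\|_2+h\sqrt T+X^*r_0^{-1/2}+2gX^*\sqrt T\big).$$
For fixed $h$, the last three terms in the bracket have bounded second moments. Lemma 3(b) then gives
$$\limsup L\,\mathbb E\,\tfrac12\int\xi^2\le\tfrac12\kappa^2s^2\chi(\alpha).$$

Finally, since $U_0=1$ wherever $\lambda>0$,
$$L\,\mathbb E\int\lambda(1-U)\le C\,\mathbb E\Big[\int_0^T(G_h-X)\,dt+X^*/h\Big].$$
As $n\to\infty$, the right-hand side converges to its Brownian value. That value tends to $0$ as $h\to\infty$, by continuity of the paths and dominated convergence. Inserting these bounds in (7) gives (21).

### D.3 Proof of Theorem 3

By (21), the mean cost is finite somewhere for large $n$. With positive probability an interval has no input, and likewise a single input of any given type. The jump vectors span $\mathbb R^K$, so the fit is well posed.

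The function $\chi(\alpha)=\frac16(\sin\alpha/\alpha)^2(\pi^2-\alpha^2)$ is positive and decreasing on $(0,\pi)$. At fixed $\|y\|$, both terms of $Q$ are therefore smallest when $y$ is a positive multiple of $w$, and the first strictly so. Thus $Q$ has the unique minimizer $y_*=\gamma w/\chi(\alpha)$.

Let $(m_n,y_n)$ minimize $\mathcal R_n$ on the closed unit ball centred at $(m_0,y_*)$. By (7) and (21),
$$\mathcal R_n(m_n,0)-C/L\le\mathcal R_n(m_n,y_n)\le\mathcal R_n(m_0,y_*)\le\mathcal R_\infty(m_0)+o(1).$$
Hence $m_n\to m_0$. Next, $\mathcal R_n(m_n,y_n)\le\mathcal R_n(m_n,y_*)$. By (20) and (21), every limit point $y$ of $y_n$ has $Q(y)\le Q(y_*)$. So $y_n\to y_*$.

For large $n$, the point $(m_n,y_n)$ is interior to the ball. By convexity it is the global minimizer, which proves (11). ∎

### D.4 Proof of Proposition 4

Write the drive as $mt+z\cdot M$. The criterion is quadratic in $(m,z)$, and its coefficients converge to their Brownian values, as in Appendix D.1. The limit is strictly convex: since $\sigma>0$, for $z\ne0$ the process $z\cdot M$ has a nonzero part independent of $Z$.

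At $(\mu,w)$, the limiting residual $1-D(T)$ is $\sigma B(T)$, which has mean zero. After regression on $Z$, the processes $\sigma B$ and $y\cdot M$ have residual covariance $-\sigma^2\langle y,w\rangle/\sigma_{\rm tot}^2$ per unit time. Therefore, for all $y$,
$$\mathbb E_\infty\frac{\sigma B(T)\;y\cdot M(T)}T=\frac{\sigma^2\langle y,w\rangle}{\sigma_{\rm tot}^4}\,\mathbb E_\infty\frac{(1-\mu T)^2}T-\frac{\sigma^2\langle y,w\rangle}{\sigma_{\rm tot}^2}=0 .$$
These are the normal equations, so $(\mu,w)$ is the limiting minimizer. By Theorem 3, $\hat J/\|\hat J\|\to w/\|w\|$. The minimizers with $z$ restricted to the line spanned by $\hat J$ therefore converge to $(\mu,w)$ too. ∎

## Appendix E. Expression of the coefficient $\chi$

Fix $\alpha\in(0,\pi)$ and put $\nu=\pi/\alpha$. By Brownian scaling, $\Lambda_\alpha$ has the law of $\Lambda'\sin^2\alpha$, where
$$\Lambda'=\sup_{u\ge0}\,[R(u)\cot\alpha-W(u)-u].$$
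The event $\Lambda'<x$ says that the planar path $(x+u+W(u),R(u))$ keeps a polar angle smaller than $\alpha$.

Divide this path by $1+u$, and set $t=u/(1+u)$. Angles are unchanged. The coordinates become a Brownian bridge from $x$ to $1$ and an independent Bessel bridge from $0$ to $0$, both of unit duration.

This Bessel bridge is the limit in law, as $\delta\to0$, of a Brownian bridge from $\delta$ to $\delta$ conditioned to stay positive (Durrett, Iglehart and Miller, 1977). So, at every continuity point $x>0$ of the law of $\Lambda'$,
$$\mathbb P(\Lambda'<x)=\lim_{\delta\to0}\frac{p_\alpha\big((x,\delta),(1,\delta)\big)}{p_\pi\big((x,\delta),(1,\delta)\big)} .$$
Here $p_\alpha$ is the transition density at time $1$ of Brownian motion killed outside the wedge of angle $\alpha$. In polar coordinates it is (Carslaw and Jaeger, 1959)
$$p_\alpha=\frac2\alpha\,e^{-(r^2+r'^2)/2}\sum_{k\ge1}I_{k\nu}(rr')\,\sin(k\nu\phi)\,\sin(k\nu\phi'),$$
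where $I_{k\nu}$ is a modified Bessel function. Since $\sum_{k\ge1}k^2I_k(x)=xe^x/2$, we obtain
$$\mathbb P(\Lambda'<x)=\frac{2\nu^3e^{-x}}x\sum_{k\ge1}k^2I_{k\nu}(x).$$

For $\beta,q>0$, one has $\int_0^\infty e^{-x\cosh\beta}I_q(x)\,dx/x=e^{-q\beta}/q$. Integrating the positive series term by term gives
$$\mathbb E\,e^{-(\cosh\beta-1)\Lambda'}=2\nu^2(\cosh\beta-1)\sum_{k\ge1}ke^{-k\nu\beta}=\frac{\nu^2(\cosh\beta-1)}{\cosh\nu\beta-1}.\tag{22}$$
As $\beta\to0$, the right-hand side is $1-(\nu^2-1)\beta^2/12+O(\beta^4)$, while $\cosh\beta-1\sim\beta^2/2$. Hence $\mathbb E\Lambda'=(\nu^2-1)/6$, and $\mathbb E\Lambda_\alpha=\chi(\alpha)$. ∎
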